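\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{plain}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}

\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nd}{nd}

\title{Inference of common ancestors by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local Markov condition on a directed acyclic graph (DAG) limits how
redundant a family of observations can be when few of them have an ancestor in
common. Steudel and Ay expressed this limit as an inequality, the decomposition
of ancestral information, which holds for every axiomatic measure of mutual
information. We give a short proof of their theorem in its full generality,
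directly from the axioms. Each node receives a non-negative weight such that the
information about any ancestral set is at most the weight of that set, with
equality for the set of all ancestors of the observations. The theorem follows by
exchanging two sums. The proof needs neither $d$-separation nor an induction over
modified graphs and information measures. The same weights give the lower bound
on the information about common ancestors, as well as an error term for graphs
that violate the Markov condition.
\end{abstract}

\section{Introduction}

A causal hypothesis in the form of a directed acyclic graph (DAG) is tied to data
by the local Markov condition: once the parents of a node are known, its other
non-descendants say nothing more about it. When some nodes are hidden, the
condition may imply no independence at all among the observed ones. It still
restricts how strongly they can depend on each other. For two observations the
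restriction is Reichenbach's principle \cite{reichenbach} that dependence
requires a common ancestor, where a node counts as an ancestor of itself. Steudel
and Ay \cite{SA} found a quantitative version for any number of observations.
For discrete random variables it is the following.

\medskip
\noindent\textbf{Extended common cause principle.}
\emph{If $\frac1c\sum_{i=1}^n H(X_i)>H(X_1,\ldots,X_n)$, then every Bayesian net
containing $X_1,\ldots,X_n$ has a node that is an ancestor of more than $c$ of
these variables.}
\medskip

The principle is a consequence of their main result, the decomposition of
ancestral information \cite[Theorem 7]{SA}.\footnote{All numbering and all
comparisons refer to the arXiv version of \cite{SA} from October 2010.} In that
result entropy is replaced by the information that an arbitrary reference object
$Y$ has about the observations, and only four axioms are assumed of mutual
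information. The original proof first passes from the local to the global Markov
condition by a theorem of Verma and Pearl \cite{VP}. It then runs an induction in
which each step deletes a set of common ancestors and conditions the information
measure on it.

We show that both stages can be dropped. The graph and the measure stay fixed,
and the theorem is read off from a single weight function on the nodes. The model
for this argument is the chain rule proof of Shearer's inequality
\cite{CGFS,radha,MT}, which Steudel and Ay use for the special case of
independent elements.

Section \ref{secInfo} recalls the axioms and three immediate consequences.
Section \ref{secAn} contains the weights, the theorem and its proof. These two
sections rely on no outside result. Section \ref{secApp} derives the principle
above and treats violations of the Markov condition, and Section \ref{secDisc}
compares the argument with earlier work.

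\section{Mutual information and the local Markov condition}\label{secInfo}

We work with the axioms of \cite[Definition 1]{SA}. Commas denote unions, an
element is identified with its singleton, and $I(A:B)$ stands for
$I(A:B\,|\,\emptyset)$.

\begin{Def}[measure of mutual information]\label{defI}
A \emph{measure of mutual information} on a finite set assigns a real number
$I(A:B\,|\,C)$ to each triple of subsets, in such a way that for pairwise
disjoint $A,B,C,D$
\begin{align*}
I(A:\emptyset)&=0 &&\text{(normalization)},\\
I(A:B\,|\,C)&\geq 0 &&\text{(non-negativity)},\\
I(A:B\,|\,C)&=I(B:A\,|\,C) &&\text{(symmetry)},\\
I(A:B,C\,|\,D)&=I(A:B\,|\,C,D)+I(A:C\,|\,D) &&\text{(chain rule)}.
\end{align*}
\end{Def}

\noindent Such a measure is \emph{monotone}: if $S\subseteq T$ and $T$ is
disjoint from $A$, then
\begin{equation}\label{mono}
I(A:S)\leq I(A:T),
\end{equation}
because the difference is $I(A:T\setminus S\,|\,S)$. Moreover, for distinct
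elements $v,Y\notin S$,
\begin{equation}\label{swap}
I(Y:S,v)-I(Y:S)=I(v:S,Y)-I(v:S),
\end{equation}
because the two sides are $I(Y:v\,|\,S)$ and $I(v:Y\,|\,S)$.

Now let the elements be the nodes of a DAG. Write $\pa(v)$ for the set of parents
of $v$, and $\nd(v)$ for the set of nodes other than $v$ that cannot be reached
from $v$ along a directed path. The \emph{local Markov condition} requires
$I(v:\nd(v)\setminus\pa(v)\,|\,\pa(v))=0$ for every node $v$. By the chain rule
this says $I(v:\nd(v))=I(v:\pa(v))$, so monotonicity gives
\begin{equation}\label{markov}
I(v:S)=I(v:\pa(v))\qquad\text{whenever }\pa(v)\subseteq S\subseteq\nd(v).
\end{equation}

\section{Information about ancestral sets}\label{secAn}

A set of nodes is \emph{ancestral} if it contains the parents of each of its
members. The smallest ancestral set containing $S$ is denoted by $\an(S)$. It
consists of $S$ and all nodes from which a directed path leads into $S$.

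\begin{Def}[DAG-model]\label{defModel}
A \emph{DAG-model} of observations $O_1,\ldots,O_n$ with reference object $Y$ is
a DAG on a finite set $\mathcal X$, together with a measure of mutual information
$I$ on $\mathcal X$, such that the local Markov condition holds, $Y$ is a node
without children, and each $O_i$ is a subset of $\mathcal X\setminus\{Y\}$.
\end{Def}

\noindent This is \cite[Definition 4]{SA}, with the same letter $I$ used for the
observed values of mutual information and for their extension to $\mathcal X$.
Empty observations carry no information and are discarded. Throughout we put
\[
O_{[n]}=O_1\cup\cdots\cup O_n,\qquad
A=\an(O_{[n]})=\an(O_1)\cup\cdots\cup\an(O_n).
\]
Since $Y$ has no children, $Y\notin A$. Fix any topological order of $A$, that
is, a linear order in which parents precede their children. For $B\subseteq A$
let $B_{<v}$ be the set of members of $B$ that precede $v$. The \emph{weight} of
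a node $v\in A$ is
\[
w(v):=I(v:A_{<v},Y)-I(v:\pa(v)).
\]
It is non-negative by (\ref{mono}), since $\pa(v)\subseteq A_{<v}$.

\begin{Lem}[weight of an ancestral set]\label{lemW}
Every ancestral set $B\subseteq A$ satisfies
\begin{equation}\label{weight}
I(Y:B)\leq\sum_{v\in B}w(v).
\end{equation}
Equality holds if $B$ is an initial segment of the order, in particular if $B=A$.
\end{Lem}

\begin{proof}
Sum (\ref{swap}) over $v\in B$ with $S=B_{<v}$. The left side telescopes and
$I(Y:\emptyset)=0$, so
\begin{equation}\label{tele}
I(Y:B)=\sum_{v\in B}\big[\,I(v:B_{<v},Y)-I(v:B_{<v})\,\big].
\end{equation}
As $B$ is ancestral, $\pa(v)\subseteq B_{<v}\subseteq A_{<v}$ for $v\in B$. Hence
each bracket is at most $w(v)$ by (\ref{mono}). If $B$ is an initial segment,
then $B_{<v}=A_{<v}\subseteq\nd(v)$, and each bracket equals $w(v)$ by
(\ref{markov}).
\end{proof}

\begin{Thm}[decomposition of ancestral information, Steudel and Ay]\label{thmAn}
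In a DAG-model of $O_1,\ldots,O_n$, let $d_i$ be the largest size of an index set
$J\subseteq\{1,\ldots,n\}$ with $i\in J$ and
$\bigcap_{j\in J}\an(O_j)\neq\emptyset$. Then
\begin{equation}\label{main}
I(Y:\an(O_{[n]}))\;\geq\;\sum_{i=1}^n\frac1{d_i}I(Y:\an(O_i))
\;\geq\;\sum_{i=1}^n\frac1{d_i}I(Y:O_i).
\end{equation}
If in addition
$I\big(Y:\mathcal X\setminus(O_{[n]}\cup\{Y\})\,|\,O_{[n]}\big)=0$, then
\begin{equation}\label{main2}
I(Y:O_{[n]})\;\geq\;\sum_{i=1}^n\frac1{d_i}I(Y:O_i).
\end{equation}
\end{Thm}

\begin{proof}
For $v\in A$ let $m(v)\geq1$ be the number of indices $i$ with $v\in\an(O_i)$.
Each of these indices has $d_i\geq m(v)$. By Lemma \ref{lemW} and $w\geq 0$,
\[
\sum_{i=1}^n\frac{I(Y:\an(O_i))}{d_i}
\;\leq\;\sum_{i=1}^n\ \sum_{v\in\an(O_i)}\frac{w(v)}{m(v)}
\;=\;\sum_{v\in A}w(v)\;=\;I(Y:A).
\]
This is the first inequality in (\ref{main}), and the second follows from
(\ref{mono}). Under the additional assumption, (\ref{mono}) and the chain rule
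give $I(Y:A)\leq I(Y:\mathcal X\setminus\{Y\})=I(Y:O_{[n]})$, which yields
(\ref{main2}).
\end{proof}

The topological order has been arbitrary so far. If the common ancestors are
listed first, the same count bounds the information about them and recovers
\cite[Corollary 8]{SA}.

\begin{Cor}[information about common ancestors]\label{corAn}
Let $c_1,\ldots,c_n\in\{1,\ldots,n-1\}$ and $s=\sum_{i=1}^n 1/c_i$, so that
$s>1$. In a DAG-model, let $C$ be the set of nodes that, for some $i$, lie in
$\an(O_i)$ and in $\an(O_j)$ for at least $c_i$ indices $j\neq i$. Then
\[
I(Y:C)\;\geq\;\frac1{s-1}
\Big(\sum_{i=1}^n\frac1{c_i}I(Y:O_i)-I(Y:\an(O_{[n]}))\Big).
\]
In particular, $C$ is non-empty whenever the right side is positive.
\end{Cor}

\noindent The details are in Appendix \ref{apCor}.

\section{Implications for Bayesian nets}\label{secApp}

In this section all random variables are discrete and of finite entropy, so that
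Shannon's mutual information is real-valued, as Definition \ref{defI} demands.

\subsection{Entropy of common ancestors}

The principle stated in the introduction is the case in which $Y$ is a copy of
the observations. Its quantitative form is \cite[Theorem 10]{SA}.

\begin{Cor}[extended common cause principle]\label{corDisc}
Let $X_1,\ldots,X_n$ be nodes of a Bayesian net and let $c\in\{1,\ldots,n-1\}$.
The set $C$ of nodes that are ancestors of more than $c$ of the $X_i$ satisfies
\[
H(C)\;\geq\;\frac{c}{n-c}\Big(\frac1c\sum_{i=1}^nH(X_i)-H(X_1,\ldots,X_n)\Big).
\]
\end{Cor}

\begin{proof}
Attach $Y=(X_1,\ldots,X_n)$ as a new child of $X_1,\ldots,X_n$. The result is
again a Bayesian net, and hence a DAG-model of the observations $O_i=\{X_i\}$.
Here $I(Y:O_i)=H(X_i)$, $I(Y:A)=H(X_1,\ldots,X_n)$ and $I(Y:C)\leq H(C)$. Apply
Corollary \ref{corAn} with all $c_i=c$.
\end{proof}

\subsection{Violations of the Markov condition}

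The Markov condition entered the proof only once, in the equality statement of
Lemma \ref{lemW}. The effect of dropping it is therefore easy to trace, for any
measure of mutual information.

\begin{Prop}[decomposition with an error term]\label{propErr}
Assume everything in Definition \ref{defModel} except the local Markov condition,
and put $\Delta=\sum_{v\in A}\big[I(v:A_{<v})-I(v:\pa(v))\big]$. Then
\[
I(Y:\an(O_{[n]}))+\Delta\;\geq\;\sum_{i=1}^n\frac1{d_i}I(Y:\an(O_i)).
\]
\end{Prop}

\begin{proof}
Inequality (\ref{weight}) and $w\geq0$ remain valid, so the right side is at most
$\sum_{v\in A}w(v)$ as before. By (\ref{tele}) with $B=A$, this sum equals
$I(Y:A)+\Delta$.
\end{proof}

\noindent For random variables, $\Delta=\sum_{v\in A}H(v\,|\,\pa(v))-H(A)$. This
is the Kullback--Leibler divergence of the joint distribution of $A$ from the
product $\prod_{v\in A}p(v\,|\,\pa(v))$.

\section{Discussion}\label{secDisc}

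We obtained the decomposition of ancestral information from one telescoping sum
and one double count. The only earlier proof of the full theorem that we know is
the original one \cite[Appendices A and C]{SA}. It needs two ancestral sets to be
independent given their intersection, and gets this from the semi-graphoid axioms
and the soundness of $d$-separation \cite{VP}. Its induction then changes the
graph, the observations, the measure and the numbers $d_i$ at every step, and the
Markov condition has to be checked for the new model. None of these steps occurs
above. In particular, two of the sets $\an(O_i)$ are never compared with each
other. Each is compared only with $A$, one node at a time, and for that
monotonicity is enough.

The counting scheme is not new. Expanding each term by the chain rule in a common
order and exchanging the sums is the proof of Shearer's inequality \cite{CGFS}
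due to Llewellyn and Radhakrishnan \cite{radha}. Madiman and Tetali \cite{MT}
developed it for submodular functions, including coefficients of the form
$1/d_i$. In a DAG-model $w(v)$ equals the increment $I(Y:v\,|\,A_{<v})$, and
bounding a sub- or supermodular function by its increments along an order goes
back to Edmonds \cite{edmonds} and Shapley \cite{shapley}. The closest earlier
argument is \cite[Appendix B]{SA}, where Steudel and Ay apply the scheme to
mutually independent elements. They use the supermodularity of $S\mapsto I(Y:S)$
on all subsets, which fails in a general DAG.

What we add is the upper bound (\ref{weight}) for ancestral sets, which makes the
scheme work in every DAG-model. It has two close relatives. For an absolute
measure such as entropy, the information in an ancestral set is exactly the sum
of the terms $H(v\,|\,\pa(v))$, see \cite[Theorem 1]{SJS}. For information
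relative to $Y$, Steudel and Ay \cite[Lemmas 2 and 3]{SA} compare increments
along a topological order, much as we do, with the terms $I(Y:v\,|\,\pa(v))$.
Those terms bound $I(Y:B)$ from below only. For instance, they all vanish when
$Y$ is the parity of two independent fair bits. The weights $w(v)$ bound it from
above and still add up to $I(Y:A)$, which is what the count requires.

Later work has treated special graphs and other physical theories. For three
variables, Fritz \cite{fritz} strengthened the entropy inequality, and Chaves,
Luft and Gross \cite{CLG} recovered it by eliminating variables from the Shannon
inequalities. Chaves et al.\ \cite{chaves} proved inequalities for pairwise
mutual information when the hidden nodes are independent roots. Centeno et al.\
\cite{centeno} showed that perfect coordination requires a common cause in
quantum networks as well. These results do not cover Theorem \ref{thmAn}, in
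which the graph, the reference object and the measure of mutual information are
all arbitrary.

\appendix

\section{Proof of Corollary \ref{corAn}}\label{apCor}

With $m(v)$ as in the proof of Theorem \ref{thmAn}, a node $v$ lies in $C$
exactly if $v\in\an(O_i)$ and $m(v)>c_i$ for some $i$. A parent of $v$ lies in
every set $\an(O_j)$ that contains $v$. Hence $C$ is ancestral. Listing first $C$
and then $A\setminus C$, each in topological order, therefore gives a topological
order of $A$ in which $C$ is an initial segment. Let $w$ be the weights for this
order, and put
\[
\ell(v)=\sum_{i:\;v\in\an(O_i)}\frac1{c_i}\qquad(v\in A).
\]
We always have $\ell(v)\leq s$. If $v\notin C$, then each of the $m(v)$ summands
is at most $1/m(v)$, so $\ell(v)\leq1$. Using (\ref{mono}) and (\ref{weight}),
then $w\geq0$, and finally the equality in Lemma \ref{lemW} for $A$ and for $C$,
we obtain
\[
\sum_{i=1}^n\frac{I(Y:O_i)}{c_i}
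\;\leq\;\sum_{v\in A}\ell(v)\,w(v)
\;\leq\;\sum_{v\in A}w(v)+(s-1)\sum_{v\in C}w(v)
\;=\;I(Y:A)+(s-1)\,I(Y:C).
\]
Since $s\geq n/(n-1)>1$, this rearranges to the stated bound. The last assertion
of the corollary follows from $I(Y:\emptyset)=0$. \qed

\end{document}
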